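# LoRe: Low-Bit Error Replay and the Limits of Optimizer-Agnostic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-bit gradient communication should leave training unchanged, whichever optimizer is used. Error feedback achieves this for SGD: with step size $\eta$, the compressed run stays within $O(\eta)$ of the full-precision run for $1/\eta$ steps. For Adam, the two runs can end a constant distance apart. We determine how closely a nonlinear optimizer can be followed with $p$ bits per coordinate per step. We introduce Low-bit error Replay (LoRe), which sends quantization errors without their order and replays them later. Without knowing the optimizer, LoRe follows every smooth element-wise optimizer, including Adam with any momentum parameters, to within $O(2^{-p}\sqrt\eta)$ as $\eta\to0$. No one-way protocol does better for Adam. We also prove a dichotomy for analytic moving-average optimizers: either the optimizer is SGD up to a bounded term, or every protocol with constant $p$, however interactive, has error $\Omega(\sqrt\eta)$. For optimizers that couple coordinates, the best error of a drop-in adaptor is $\Theta(\sqrt{\eta\log(1/\eta)/p})$, and black-box calls to the optimizer restore $\Theta(2^{-p}\sqrt\eta)$.

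## 1 Introduction

Large models are trained on many nodes that exchange gradients at every step. Sending a few bits per coordinate reduces this traffic, but it also changes the input of the optimizer. Error feedback [2] limits the damage by adding each quantization error to a later gradient.

Many low-bit methods are built around one optimizer. In LoCo, Xie et al. [1] instead propose an *adaptor*: a layer between the gradients and an unmodified optimizer. They prove that SGD and Adam-type methods keep their $O(\epsilon^{-4})$ complexity behind this layer. Their experiments suggest something stronger, since the 4-bit loss curves closely follow the 16-bit ones. This raises the question:

*Can one low-bit adaptor reproduce the full-precision run of every optimizer, and how accurately?*

The obstacle is nonlinearity. Error feedback preserves the running sum of the gradients, which is all that SGD uses. Adam also responds to their second moments, and other optimizers respond to other statistics. An adaptor that does not know the optimizer must preserve all of these statistics at once.

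**Contribution.** We answer the question with matching upper and lower bounds. We measure the distance between the low-bit run and the full-precision run on the same data.

First, we construct LoRe, a $p$-bit adaptor with error $O(2^{-p}\sqrt{\eta/N})+o(\sqrt\eta)$ on $N$ nodes for every smooth element-wise optimizer (Theorem 1). For comparison, redrawing the data can move a run by order $\sqrt{\eta/N}$. The bound depends neither on the dimension nor on the length of the optimizer's memory, and it needs no convexity.

Second, we show that $2^{-p}\sqrt\eta$ is optimal for Adam among one-way protocols (Theorem 2). Within a broad analytic class, the $O(\eta)$ guarantee of error feedback is attainable with a constant number of bits if and only if the optimizer is essentially SGD (Theorem 3).

Third, we treat optimizers that couple coordinates, a class that contains regularized Muon and Shampoo. A receiver that may evaluate the optimizer as a black box again reaches $O(2^{-p}\sqrt\eta)$ (Theorem 4). A pure adaptor cannot, and we find its optimal error (Theorem 5).

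## 2 Preliminary and Related Work

### 2.1 Optimizers, Protocols, and Adaptors

Node $n\in\{1,\dots,N\}$ draws i.i.d. samples $\xi^n_1,\xi^n_2,\dots$ from its own distribution, independently of the other nodes. Its gradient is $G_n(\theta,\xi)=\nabla F_n(\theta,\xi)\in\mathbb R^d$, and the objective is $f=\frac1N\sum_n\mathbb EF_n$. We write $|z|$ for the Euclidean norm, $\|z\|=|z|/\sqrt d$, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

An *optimizer* is a sequence of maps $U_k$ from gradient histories to $\mathbb R^d$. Its full-precision run is
$$g_k=\frac1N\sum_nG_n(\theta_{k-1},\xi_k^n),\qquad \theta_k=\theta_{k-1}-\eta\,U_k(g_1,\dots,g_k).$$
With $S_t=\sum_{k\le t}U_k$, this reads $\theta_t=\theta_0-\eta S_t(g)$. We study an *epoch* of $T=1/\eta\ge2$ steps, in which the weights can move a constant distance. Schedules and constant factors are absorbed into $U_k$. As in [1], Adam applies to each coordinate the rule
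$$m_k=(1-\beta_1)m_{k-1}+\beta_1g_k,\quad v_k=(1-\beta_2)v_{k-1}+\beta_2g_k^2,\quad U_k=\frac{m_k}{\sqrt{v_k+\delta}},$$
with $m_0=v_0=0$, $\beta_1,\beta_2\in(0,1]$ and $\delta>0$.

In a **$p$-bit protocol**, each node sends at most $pdT$ bits during the epoch. A receiver computes weights $\tilde\theta_k$ from the messages sent so far, starting at $\tilde\theta_0=\theta_0$. The nodes evaluate their gradients at $\tilde\theta_{k-1}$ on the same samples $\xi_k^n$. All random coins are shared. Broadcast from the receiver is free, so a message may depend on all earlier messages.

The protocol is **one-way** if each node's messages depend only on its own gradients and the coins, with lengths fixed by the coins.

An **adaptor** is a one-way protocol that decodes a vector $\tilde g_k\in[-1,1]^d$ and feeds it to the unmodified optimizer. Its encoders and decoder depend neither on the optimizer nor on the loss.

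The *tracking error* is
$$\mathrm{Err}=\max_{t\le T}\|\tilde\theta_t-\theta_t\|_{L^2}.$$

### 2.2 Communication-efficient Training

Stochastic rounding [4] and error feedback [2], [3] are well understood for SGD, and tight analyses of error feedback are now available [9]. Tang et al. [5] observed that the usual error cancellation fails for Adam because Adam is nonlinear, and they froze its second moment in response. Theorem 3 turns their observation about one scheme into a statement about all protocols.

Later work analyzes compressed versions of Adam-type methods [1], [6] and of Muon [7], [8]. These results concern the convergence of the compressed algorithm. To our knowledge, none bounds its distance to the uncompressed run by a quantity that vanishes with $\eta$ at a fixed bit width. In particular, [1, Lemma 3] compares two sums that share one preconditioner sequence. The distinction matters because the limit points of Adam depend on the law of the gradient noise [10].

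### 2.3 Coding and Lower-bound Techniques

We build on four known ideas.

- Unordered data are much cheaper to encode than ordered data [11].
- Decoding by sampling from the conditional law given the message preserves the source law [12]. In our setting that law is unknown and moves with the decoded gradients.
- A randomized telescoping sum removes bias [13]. Zukerman et al. [14] apply this to compressed gradients. Section 3.3 applies it to the accumulated update of a stateful optimizer.
- Inner products are hard to estimate below their standard deviation. This is the Gap-Hamming bound [15], [17], and singular values are used for related bounds in [16], [18]. Theorem 3 needs such a bound for nonquadratic functions and any number of bits per sample.

### 2.4 Challenges in Migrating Error Feedback to Nonlinear Optimizers

Take $N=d=1$, a quantization grid $\Delta\mathbb Z$, and a constant gradient $g\in(0,\Delta)$. Error feedback with exact error storage, with or without the moving average of [1], outputs $o_k\in\{0,\Delta\}$ with $\sum_{k\le T}o_k=gT+O(1)$. Stochastic rounding does the same in expectation.

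If $o_{k-j}=\Delta$, then $v_k\ge\beta_2(1-\beta_2)^j\Delta^2$. Adam therefore satisfies
$$S_T(o)\le\Gamma\sum_ko_k,\qquad \Gamma=\sum_{j\ge0}\frac{\beta_1(1-\beta_1)^j}{\sqrt{\beta_2(1-\beta_2)^j\Delta^2+\delta}}<\frac1{\sqrt\delta}.$$
The full-precision run has $S_T=gT/\sqrt{g^2+\delta}+O(1)$. For small $g$ we have $(g^2+\delta)^{-1/2}>\Gamma$, so $\mathrm{Err}$ stays bounded away from zero as $\eta\to0$.

## 3 Low-Bit Error Replay

LoRe treats each coordinate of each node separately. The node sends a coarse *label* of its current gradient. The receiver outputs an earlier, finely quantized gradient that had the same label. In effect, it adds an old quantization error after decompression.

> **Algorithm 1: LoRe** (one coordinate of one node)
>
> **Input:** number of labels $K$, number of fine levels $J$, window length $B$.
>
> The receiver holds two $K\times B$ tables $A^0,A^1$. Initially every entry of row $c$ equals $c$. Let step $k$ be position $j\in\{1,\dots,B\}$ of window $w\ge1$.
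>
> **Step 1. Low-bit labeling.** From its gradient entry, the node draws a label $c_k$ and a fine value $y_k$. It sends $c_k$ and adds $(c_k,y_k)$ to the histogram of window $w$.
>
> **Step 2. Unordered error transmission.** If $w\ge2$, the node sends the next part of the histogram of window $w-1$.
>
> **Step 3. Replay and model update.** If $j=1$ and $w\ge3$, the receiver refills the vacancies in each row $c$ of $A^{w\bmod2}$ with the fine values labeled $c$ in window $w-2$, and shuffles each row uniformly at random. At every step it outputs $o_k=A^{w\bmod2}[c_k,j]$ and vacates that entry. The optimizer receives the average of the outputs over the nodes.

### 3.1 Low-bit Labeling

The labels are the $K$ points $-1+(2j-1)/K$. Let $x\in[-1,1]$ be the gradient entry. With probability $K^{-2}$, the label is chosen uniformly. Otherwise $x$ is clipped to the range of the labels and stochastically rounded to a label. Using an independent coin, $y$ is the stochastic rounding of $x$ to $J$ equally spaced points from $-1$ to $1$. In both cases, rounding means adding a uniform coin and taking the floor, in grid units.

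Let $\kappa_c(x)$ be the probability of label $c$. Then
$$\kappa_c(x)\ge K^{-3},\qquad \mathbb E(x-c)^2\le5K^{-2},\qquad \mathbb Ey=x,\qquad \operatorname{Var}y\le(J-1)^{-2}.\tag{1}$$
If two inputs $x,x'$ use the same coins, then
$$\Pr(c\ne c')\le\tfrac K2|x-x'|,\qquad \mathbb E|y-y'|=|x-x'|.\tag{2}$$
The occasional uniform label ensures that no stored value waits too long.

### 3.2 Error Transmission and Replay

Sending the fine values in order would cost about $\log_2J$ bits per step. Their histogram is much cheaper. If $B=4KJ$, the number of histograms is at most
$$\binom{5KJ}{KJ}\le(5e)^{KJ}\le2^B.$$
So one bit per step suffices, however fine the grid is. With $K=2^{p-1}$, LoRe sends at most $p$ bits at every step.

Each stored value is used at most once. Suppose the gradients were i.i.d. Then, given the labels, the replayed values would be independent draws from the correct conditional laws, up to fine rounding. The analysis shows that enough of this survives when the gradient law moves and the coordinates are correlated.

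### 3.3 Multilevel Audit for Coupled Optimizers

For optimizers that couple coordinates we use a second protocol. Put $q=p-1$ and split time into blocks of $H$ steps. Truncating a number to $b$ bits means replacing it by the midpoint of its cell among $2^b$ equal cells of $[-1,1]$.

For block $b$ and level $\ell\ge0$, truncate each node's gradients in block $b-s$ to $q+(\ell-s)_+$ bits, for every $s\ge0$, and average over the nodes. Let $V_b^\ell$ be the sum of $U_k$ over block $b$ on this stream.

The receiver updates the weights at every step using the $q$-bit stream. Each complete block also has a random level $\ell_b$, with $\Pr(\ell_b=\ell)=2^{-\ell-3}$ for $\ell\ge1$ and $\ell_b=0$ otherwise. If $\ell_b=\ell\ge1$, the nodes send the additional bits, and at the end of the block the receiver subtracts
$$\eta\,2^{\ell+3}\big(V_b^\ell-V_b^{\ell-1}\big)$$
from the weights.

Level $\ell$ costs at most $H\ell(\ell+1)/2$ extra bits per coordinate, so the expected extra cost is at most $T/2$. We draw independent levels in advance and condition on this cost being at most $T$, an event of probability at least $1/2$. The result is a one-way $p$-bit protocol.

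### 3.4 Discussion and Comparison

LoRe has the same interface as LoCo but needs far more memory. Its tables hold $O(K^2\eta^{-1/3})$ values per coordinate and node under the parameters below. The audit needs no buffer at the nodes, because the levels are known in advance. However, its message lengths vary, and the receiver must run temporary copies of the optimizer. We report no experiments for either method.

## 4 Convergence Guarantee

**Assumption 1 (Gradients).** $G_n(\theta,\xi)\in[-1,1]^d$, and $G_n(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 2 (Stability).** $\|U_k\|\le W$ and $\|S_t(z)-S_t(z')\|\le W\sum_{j\le t}\|z_j-z'_j\|$.

**Assumption 3 (Smooth element-wise optimizer).** Coordinate $i$ of $S_t$ is a $C^2$ function $S_{t,i}$ of coordinate $i$ of the inputs. It satisfies $|\partial_jS_{t,i}|\le W$ and $|\partial_j\partial_lS_{t,i}|\le h_{jl}$, where $h$ is a symmetric matrix with row sums at most $W$.

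**Assumption 4 (Fading memory).** For an integer $H\ge1$,
$$\|U_k(z)-U_k(z')\|\le W\max_{j\le k}2^{-(k-j)/H}\|z_j-z'_j\|.$$

Assumptions 3 and 4 are alternatives. Adam satisfies Assumptions 2 and 3 with $W$ depending only on $\delta$ (Lemma 5). This covers both constant $\beta_1,\beta_2$ and the regime $\beta_1,\beta_2=O(\eta)$ of [1].

Assumptions 2 and 4 hold for any Lipschitz function of exponential moving averages of Lipschitz features of the gradient. Examples are damped Shampoo, and Muon with regularized normalization and finitely many Newton–Schulz steps. For these, $W$ may depend on the layer size. Discontinuous rules, such as an exact sign, are not covered.

### 4.1 LoRe-integrated Element-wise Optimizers

**Theorem 1 (Universal adaptor).** *Suppose Assumptions 1–3 hold and $p\ge1$ is an integer. With $K=2^{p-1}$, $J=\lceil T^{1/3}\rceil+1$ and $B=4KJ$, LoRe is a $p$-bit adaptor and*
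$$\mathrm{Err}\le C\Big(2^{-p}\sqrt{\eta/N}+K^8\eta^{2/3}\log(1/\eta)\Big),$$
*where $C$ depends only on $L$ and $W$. With other parameters, LoRe attains $\mathrm{Err}\le C\sqrt\eta$ using on average $O(\eta^{1/4}\log^2(1/\eta))$ bits per coordinate per step.*

The proof is in Appendix A.2. The constant drift of Section 2.4 disappears even with one bit, and each further bit halves the leading term. We have not optimized the factor $K^8$. For large $p$, the first term dominates only at very small $\eta$.

### 4.2 Lower Bounds for Nonlinear Optimizers

**Theorem 2 (Optimality for Adam).** *Fix $\beta_1,\beta_2,\delta$ and $N\ge2$. There are $c>0$ and a problem with $d=1$ satisfying Assumption 1 such that, for all $p$ and $T$, every one-way $p$-bit protocol for Adam has*
$$\mathrm{Err}\ge c\,2^{-p}\sqrt\eta.$$

The proof is in Appendix A.3. The protocol may know both the optimizer and the problem. Thus LoRe loses only a constant factor in the leading term by not knowing them.

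The square root is not special to Adam or to one-way protocols. A *moving-average optimizer* applies to each coordinate a rule
$$U_k=\mathcal R(s_k^1,\dots,s_k^Q),\qquad s_k^a=\sum_{j=0}^{k-1}w_j^a\,\psi_a(z_{k-j}).$$
Here $|w_j^a|=O(\varrho^j)$ for some $\varrho<1$, each $\psi_a$ is real-analytic near $[-1,1]$, and $\mathcal R$ is real-analytic near a compact box containing all values of $s_k$. Momentum SGD, RMSProp and Adam have this form.

Call the optimizer *SGD-like* if there are constants $\lambda$ and $C$ such that, for all $t,z,z'$,
$$\Big|S_t(z)-S_t(z')-\lambda\sum_{k\le t}(z_k-z_k')\Big|\le C.$$

**Theorem 3 (Dichotomy).** *Fix a moving-average optimizer and $N\ge2$.*

*(a) If it is SGD-like, then one-bit error feedback has $\mathrm{Err}=O(\eta)$ under Assumption 1.*

*(b) Otherwise there are $C$ and $T_0$ with the following property. For every $p\ge1$ there is a problem with $d=1$, satisfying Assumption 1, on which every $p$-bit protocol with $T\ge T_0$ has*
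$$\mathrm{Err}\ge2^{-Cp}\sqrt\eta.$$

Part (a) is the classical error-feedback argument. Part (b) shows that it extends to no other optimizer in the class: error $O(\eta)$ would require $\Omega(\log(1/\eta))$ bits. The proof is in Appendix A.4.

### 4.3 Coupled Optimizers

**Theorem 4 (Audit).** *Under Assumptions 1, 2 and 4, for every integer $p\ge1$, the multilevel audit has*
$$\mathrm{Err}\le C\,2^{-p}\sqrt{H\eta},$$
*where $C$ depends only on $L$ and $W$.*

This bound has no remainder term. With Theorem 2, it shows that the optimal one-way error for Adam with fixed parameters and fixed $N\ge2$ is $\Theta(2^{-p}\sqrt\eta)$ for all $p$ and $\eta$. For coupled optimizers, access to the optimizer cannot be dispensed with.

**Theorem 5 (Adaptors for coupled optimizers).**

*(a) For every $H$ and integer $1\le p\le\log_2T$, there is a $p$-bit adaptor such that, under Assumptions 1, 2 and 4,*
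$$\mathrm{Err}\le C\Big(\sqrt{\eta\log(1/\eta)/p}+H\eta\log^2(1/\eta)\Big).$$

*(b) There are absolute constants $c,C_0>0$ such that the following holds if $T\ge C_0$, $d\ge C_0\log T$ and $1\le p\le c\log T$. For every $p$-bit adaptor, some problem and optimizer satisfying these assumptions with $L=0$ and $W=H=1$ have*
$$\mathrm{Err}\ge\frac cN\sqrt{\eta\log(1/\eta)/p}.$$

The adaptor in (a) sends a subsample of the gradients in high precision. So, over the whole coupled class, no drop-in quantizer beats subsampling by more than a constant factor. The hard optimizer in (b) is artificial, and we do not claim this bound for Muon itself. The proofs are in Appendices A.5 and A.6.

### 4.4 From Tracking to Stationarity

Our constants grow exponentially in $LW$, as is usual in trajectory comparisons without convexity. Convergence guarantees nevertheless transfer over any number of epochs if the protocol is restarted after each one.

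**Corollary 1.** *Suppose that, from any weights and any gradient history, the assumptions of Theorem 1 or 4 hold with the same constants, and a full-precision epoch satisfies*
$$\mathbb Ef(\theta_T)+\mu\,\mathbb E|\nabla f(\theta_T)|^2\le f(\theta_0)+b$$
*with $\mu>0$. Let $\mathcal E$ be the bound of that theorem and $C'=(\mu^{-1}+L+\mu L^2)/2$. Then after $I$ low-bit epochs,*
$$\frac1I\sum_{j=1}^I\mathbb E|\nabla f(\tilde\theta_{jT})|^2\le\frac4\mu\Big(\frac{f(\theta_0)-\inf f}I+b+C'd\,\mathcal E^2\Big).$$

*Proof.* Smoothness and Young's inequality give
$$f(\tilde\theta)+\tfrac\mu4|\nabla f(\tilde\theta)|^2\le f(\theta)+\mu|\nabla f(\theta)|^2+C'|\tilde\theta-\theta|^2.$$
Apply this to each low-bit epoch and the full-precision epoch started from the same state, and sum. ∎

If $b=O(\eta)$, then $\eta\asymp\epsilon^2$ and $I\asymp\epsilon^{-2}$ give complexity $O(\epsilon^{-4})$. The tracking error enters squared, so $\sqrt\eta$ is the scale at which compression stops affecting this rate.

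### 4.5 Comparison of Methods

The table lists leading terms for fixed $N\ge2$ and $H$.

| Optimizers | Interface | Upper bound | Lower bound |
|---|---|---|---|
| SGD-like | error feedback | $\eta$ | – |
| Adam | error feedback | – | constant |
| Smooth element-wise | adaptor | $2^{-p}\sqrt\eta$ | $2^{-p}\sqrt\eta$ |
| Fading memory | adaptor | $\sqrt{\eta\log(1/\eta)/p}$ | $\sqrt{\eta\log(1/\eta)/p}$ |
| Fading memory | one-way | $2^{-p}\sqrt\eta$ | $2^{-p}\sqrt\eta$ |
| Each moving-average optimizer that is not SGD-like | interactive | $2^{-p}\sqrt\eta$ | $2^{-O(p)}\sqrt\eta$ |

## 5 Conclusion

One low-bit adaptor can reproduce the run of every smooth element-wise optimizer, and the optimal accuracy is of order $2^{-p}\sqrt\eta$. Among moving-average optimizers, the better accuracy of error feedback is confined to SGD-like ones. For coupled optimizers, the same order $2^{-p}\sqrt\eta$ is attainable, but over the whole class it requires access to the optimizer. We leave open how much memory a universal adaptor needs, and the exact exponent of $2^{-p}$ for interactive protocols.

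## Appendix A: Detailed Theoretical Analysis

We write $e_t=\|\tilde\theta_t-\theta_t\|_{L^2}$. Constants may change from line to line. We use the Efron–Stein, Azuma–Hoeffding and discrete Grönwall inequalities, and the fact that Gaussians maximize entropy for a given covariance. We also use Weyl's inequalities for singular values in decreasing order:
$$\sigma_{i+j-1}(A+A')\le\sigma_i(A)+\sigma_j(A'),\qquad \sigma_{i+j-1}(AA')\le\sigma_i(A)\sigma_j(A').$$

### A.1 Auxiliary Lemmas

The lemmas are proved in Appendix B.

**Lemma 1.** *Under Assumptions 1 and 2, $\|\theta_t-\mathbb E\theta_t\|_{L^2}\le C\sqrt{\eta/N}$ for $t\le T$.*

In the *ordered version* of LoRe, $y_k$ is placed at once in the entry vacated at step $k$. Each row is uniformly shuffled before that entry is read again. So this change does not alter the joint law of the data and the outputs. We analyze the ordered version, with all permutations drawn in advance.

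**Lemma 2.** *Feed two scalar streams $x,x'$ to LoRe with the same coins and permutations. Suppose the coins of step $k$ are independent of the past and of $(x_k,x_k')$ jointly. Then*
$$\Big\|\sum_k|o_k-o_k'|\Big\|_{L^2}\le8K\Big\|\sum_k|x_k-x_k'|\Big\|_{L^2}+2.$$

**Lemma 3.** *Let $x,x'$ be jointly distributed in $[-1,1]$. Let $\nu,\nu'$ be their laws conditioned on their respective labels being $c$. Then the 1-Wasserstein distance between $\nu$ and $\nu'$ is at most $3K^4\,\mathbb E|x-x'|$.*

For the main lemma, put
$$n_0=\lceil3K^3\ln T\rceil,\qquad M=2B(n_0+1),\qquad \theta'_k=\tilde\theta_{(k-M)_+},\qquad \bar\theta_k=\mathbb E\theta_{k-1}.$$
Run a *shadow* copy of LoRe on the inputs $x_k^n=G_n(\theta'_k,\xi_k^n)$, with the coins and permutations of the actual run. Let $o_k^n$ be its outputs, and let $x_k,o_k$ be the averages over $n$.

**Lemma 4.** *Suppose Assumptions 1–3 hold, $J>K$ and $64K^4M\le T$. Then for $t\le T$,*
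$$\|S_t(o)-S_t(x)\|_{L^2}\le C\bigg(\frac{\sqrt{T/N}}K+\frac T{J^2}+K^4M+\frac1K\Big(T\sum_{k\le t}\|\theta_k'-\bar\theta_k\|_{L^2}^2\Big)^{1/2}\bigg).$$

**Lemma 5.** *Every moving-average optimizer satisfies Assumptions 2–4. For Adam, the constant in Assumptions 2 and 3 depends only on $\delta$. Moreover, for $d=1$, the following hold with constants independent of $T$, $k$ and $z$.*

*(a) $\|\nabla^2S_T(z)-\nabla^2S_T(z')\|_{\rm op}\le C\|z-z'\|_\infty$.*

*(b) For some $r_0>0$, we have $U_k(z+u)=\sum_\alpha b_\alpha u^\alpha$ on $\|u\|_\infty\le r_0$, with $\sum_\alpha|b_\alpha|r_0^{|\alpha|}\le C$.*

*(c) If the optimizer is not SGD-like, there are a finite set $\mathcal A\subset(-1,1)$ and $\gamma>0$ as follows. Let the $z_k$ be i.i.d. averages of $N$ independent uniform draws from $\mathcal A$. For large $T$, with probability at least $\gamma$, the matrix $\nabla^2S_T(z)$ has at least $\gamma T$ singular values of size at least $\gamma$.*

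**Lemma 6.** *For Adam there are $a\in(0,1)$ and $\gamma>0$ such that $\nabla^2S_T(a\mathbf 1)\preceq-\gamma I$ for all $T$.*

### A.2 Proof of Theorem 1

We first show that, for any $J>K$ and any $B$,
$$\mathrm{Err}\le C\big(K^{-1}\sqrt{\eta/N}+J^{-2}+K^4M\eta\big).\tag{3}$$
Since $\mathrm{Err}\le2W$, we may assume $64K^4M\le T$. Decompose
$$\theta_t-\tilde\theta_t=\eta[S_t(\tilde g)-S_t(o)]+\eta[S_t(o)-S_t(x)]+\eta[S_t(x)-S_t(g)].$$

We have $\|\theta'_k-\tilde\theta_{k-1}\|\le WM\eta$. So the actual and shadow inputs of each node differ by at most $LWM\eta$ in norm. Lemma 2 in each coordinate, with Minkowski's inequality, bounds the first term by $CKM\eta$ in $L^2$.

By Assumptions 1 and 2, the third term is at most $C\eta\sum_{k\le t}(M\eta+e_{k-1})$ in $L^2$.

For the second term we use Lemma 4. Lemma 1 gives
$$\|\theta_k'-\bar\theta_k\|_{L^2}\le WM\eta+e_{k-1}+C\sqrt{\eta/N}.$$
Squaring, and using Cauchy–Schwarz and $\eta T=1$, we obtain
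$$e_t^2\le C\Big(\frac\eta{NK^2}+J^{-4}+(K^4M\eta)^2\Big)+C\eta\sum_{k<t}e_k^2.$$
Grönwall's inequality proves (3).

The first claim of the theorem is trivial if $K>T^{1/3}$. Otherwise $J>K$ and $M\le CK^4T^{1/3}\ln T$, so it follows from (3).

For the second claim take $K=1$, $J=\lceil T^{1/4}\rceil+1$ and $B=\lceil\sqrt T/\ln T\rceil$. Then (3) is $O(\sqrt\eta)$. Labels cost nothing, and each histogram is sent as $J$ counts of $\lceil\log_2(B+1)\rceil$ bits. ∎

### A.3 Proof of Theorem 2

Let $F_n(\theta,\xi)=\xi\theta$, so that the gradients are the samples. Take $a,\gamma$ from Lemma 6. Put $s(u)=S_T(a\mathbf 1+u)$ and $\Lambda=\nabla^2s(0)$. By Lemma 5(a), there is $r>0$, independent of $T$, such that $a+Nr\le1$ and
$$\|\nabla^2s(u)-\Lambda\|_{\rm op}\le\gamma/3\quad\text{for }\|u\|_\infty\le2r.$$
Let $X,Y$ be independent and uniform on $[-r,r]^T$. Node 1 sees $a+NX_k$, node 2 sees $a+NY_k$, and the others see $a$. Then $\theta_T=\theta_0-\eta s(X+Y)$.

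Fix the coins. The messages $\Pi$ of node 1 depend only on $X$ and take at most $2^{pT}$ values. Let $X'$ be a conditionally independent copy of $X$ given $\Pi$, independent of $Y$. Put $\phi(Y)=s(X+Y)-s(X'+Y)$. Since $\tilde\theta_T$ is a function of $(\Pi,Y)$,
$$e_T^2\ge\eta^2\,\mathbb E\operatorname{Var}\big(s(X+Y)\mid\Pi,Y\big)=\tfrac12\eta^2\,\mathbb E\phi^2.$$

The functions $\sqrt3\,Y_k/r$ are orthonormal. Bessel's inequality and integration by parts give
$$\mathbb E_Y\phi^2\ge\frac3{r^2}\big|\mathbb E_Y[\phi Y]\big|^2=\frac3{r^2}\big|\mathbb E_Y[D\nabla\phi]\big|^2,\qquad D=\operatorname{diag}\Big(\frac{r^2-Y_k^2}2\Big).$$
Here $\mathbb ED=\frac{r^2}3I$, $\|D\|_{\rm op}\le\frac{r^2}2$, and $|\nabla\phi-\Lambda(X-X')|\le\frac\gamma3|X-X'|$. Hence
$$\big|\mathbb E_Y[D\nabla\phi]\big|\ge\frac{\gamma r^2}6|X-X'|.$$

Finally, the conditional differential entropy of $X$ given $\Pi$ is at least $T\ln(2r)-pT\ln2$. The Gaussian entropy bound yields
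$$\mathbb E|X-X'|^2\ge2T\,\frac{(2r)^24^{-p}}{2\pi e}.$$
Therefore $e_T^2\ge c^24^{-p}\eta$. ∎

### A.4 Proof of Theorem 3

**(a)** Each node outputs $o_k=\operatorname{sign}(\rho_{k-1}+x_k)$ and stores $\rho_k=\rho_{k-1}+x_k-o_k$, with $\rho_0=0$. Then $|\rho_k|\le1$, so the partial sums of inputs and outputs differ by at most 1. By the SGD-like property, $S_t$ differs by $O(1)$ between the two averaged streams. Thus $e_t\le C\eta+C\eta\sum_{k<t}e_k$, and Grönwall's inequality applies.

**(b)** Again let $F_n=\xi\theta$. Each sample is a uniform draw from the set $\mathcal A$ of Lemma 5(c), plus $NX_k$ at node 1 and plus $NY_k$ at node 2. Here $X,Y$ are independent and uniform on $[-r,r]^T$, and $r$ is chosen below.

Fix the coins and all draws from $\mathcal A$, and let $z$ be their average over the nodes. For large $T$, with probability at least $\gamma$, the matrix $\Lambda=\nabla^2S_T(z)$ satisfies $\sigma_{4n}(\Lambda)\ge\gamma$, where $n=\lfloor\gamma T/4\rfloor\ge\gamma T/8$. Assume this holds.

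*A likely transcript leaves many directions uncertain.* What remains is a deterministic two-party protocol with at most $2^{2pT}$ transcripts. Transcripts of probability at least $2^{-2pT-1}$ have total probability at least $1/2$. Fix one of them.

Given this transcript, $X$ and $Y$ are independent, and each is uniform on a set of volume at least $(2r)^T2^{-2pT-1}$. By the Gaussian entropy bound, the covariance $\Sigma_X$ satisfies
$$\det(\Sigma_X/r^2)\ge2^{-CpT},\qquad \operatorname{tr}(\Sigma_X/r^2)\le T.$$
If $\lambda$ is the $n$-th smallest eigenvalue of $\Sigma_X/r^2$, the determinant is at most $\lambda^ne^T$. So $\lambda\ge2^{-C_1p}$, with $C_1$ independent of $r,p,T$. The same holds for $\Sigma_Y$. Apply Weyl's product inequality to $\Lambda=\Sigma_X^{-1/2}(\Sigma_X^{1/2}\Lambda\Sigma_Y^{1/2})\Sigma_Y^{-1/2}$ to get
$$\sigma_{2n}\big(\Sigma_X^{1/2}\Lambda\Sigma_Y^{1/2}\big)\ge\gamma r^22^{-C_1p}.\tag{4}$$

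*Higher-order terms cannot cancel the quadratic term.* View $S_T(z+X+Y)$ as the kernel of an operator between the $L^2$ spaces of the two conditional laws. Project out the constants on both sides and call the result $Z$. The output $\tilde\theta_T$ is constant given the transcript. So the conditional mean squared error is at least $\eta^2\|Z\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm.

Expand at $z$. The projections remove every term that depends on $X$ alone or on $Y$ alone. Hence $Z=Z_1+Z_2$, where $Z_1$ has kernel $(X-\mathbb EX)^\top\Lambda(Y-\mathbb EY)$ and $Z_2$ comes from terms of degree at least three. The nonzero singular values of $Z_1$ are those of the matrix in (4).

Each monomial $X^\alpha Y^{\alpha'}$ is a rank-one kernel of norm at most $r^{|\alpha|+|\alpha'|}$. By Lemma 5(b), if $2r\le r_0$, the singular values of $Z_2$ sum to at most $CT(2r/r_0)^3$. Therefore $\sigma_{n+1}(Z_2)\le C_2r^3$, and
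$$\sigma_n(Z)\ge\gamma r^22^{-C_1p}-C_2r^3.$$
Take $r=c\,2^{-C_1p}$, with $c$ so small that the second term is at most half of the first and all samples lie in $[-1,1]$. Then $\|Z\|_{\rm HS}^2\ge n\,\sigma_n(Z)^2\ge2^{-Cp}T$. This holds with probability at least $\gamma/2$, which proves the claim. ∎

### A.5 Proof of Theorem 4

First take the levels to be independent, without conditioning. Let $x_k$ be the exact average gradient at $\tilde\theta_{k-1}$, and let $V_b^\infty$ be the sum of $U_k(x)$ over block $b$.

At level $\ell$, an input from block $b-s$ has truncation error at most $2^{-q-(\ell-s)_+}$. Its weight in Assumption 4 is at most $2^{-(s-1)_+}$. Hence
$$\|V_b^\ell-V_b^\infty\|\le2HW2^{-q-\ell}.$$
Define
$$\zeta_b=V_b^0-V_b^\infty+\mathbf 1_{\{\ell_b\ge1\}}2^{\ell_b+3}\big(V_b^{\ell_b}-V_b^{\ell_b-1}\big).$$
Then $\|\zeta_b\|\le50HW2^{-q}$. All $V_b^\ell$ are determined by the data and $\ell_1,\dots,\ell_{b-1}$. Averaging over $\ell_b$ gives a telescoping series, so the $\zeta_b$ are martingale differences.

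The vector $\theta_0-\eta S_t(x)-\tilde\theta_t$ equals $\eta\sum_b\zeta_b$ over the completed blocks, plus a term of norm at most $\eta W2^{-q}\min(H,T)$ from the current block. Its $L^2$ norm is therefore at most $C2^{-p}\sqrt{H\eta}$. By Assumptions 1 and 2,
$$e_t\le C2^{-p}\sqrt{H\eta}+LW\eta\sum_{k<t}e_k.$$
Apply Grönwall's inequality. Conditioning on the bit budget at most doubles $e_t^2$. ∎

### A.6 Proof of Theorem 5

**(a)** Put $R=\lceil(\log_2T)/p\rceil$, $n=\lceil H\log_2T\rceil$ and $B=nR$. In each window of $B$ steps, every node sends its first $n$ gradients, truncated to $pR$ bits. The receiver outputs their averages cyclically during the next window, and it outputs zero during the first window.

For $k>B$, the output is within $\eta$ of the exact gradient of some step $\pi(k)\in[k-2B,k)$. Any $n$ consecutive values of $\pi$ are distinct. At most $T/R$ steps are used, each at most $R$ times.

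Let $x_k=\frac1N\sum_jG_j(\mathbb E\theta_{k-1},\xi_k^j)$. These vectors are independent. Put $x_k^\pi=x_{\pi(k)}$ for $k>B$ and $x^\pi_k=0$ otherwise. By Lemma 1,
$$\|S_t(g)-S_t(x)\|_{L^2}+\|S_t(\tilde g)-S_t(x^\pi)\|_{L^2}\le C\sqrt T+C\sum_{k\le t}\max_{j<k}e_j.$$
By Efron–Stein, both $S_t(x)$ and $S_t(x^\pi)$ are within $C\sqrt{RT}$ of their means in $L^2$.

It remains to compare the means. Setting all but the last $n$ inputs of $U_k$ to zero changes it by at most $W\eta$. For $k>B+n$, the last $n$ inputs are independent within each stream. By reusing the samples, they can be coupled across the two streams to within $2LWB\eta$. The first $B+n$ steps contribute $O(B)$, so the means of $S_t$ differ by at most $CB$. Grönwall's inequality gives $\mathrm{Err}\le C(\sqrt{R\eta}+B\eta)$.

**(b)** We treat $N=1$. For general $N$, give the other nodes zero gradients and replace $U(g)$ by $U(Ng)/N$.

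Draw $D=10T^2$ independent uniform points $z_1,\dots,z_D\in[-1,1]^d$. Let $F(\theta,\xi)=\langle\theta,z_\xi\rangle$ with $\xi$ uniform. The gradients do not depend on $\theta$, so the outputs $\tilde g_k$ are the same for all optimizers.

Suppose the adaptor always has $\mathrm{Err}\le\varepsilon:=c\sqrt{\eta\log(1/\eta)/p}$. Put $\rho=T^{-1/4}\le1/16$ and $s=\lceil10pT/\log_2T\rceil\le T/8$. The volume of a Euclidean ball shows that a uniform point lies within $\|\cdot\|$-distance $r$ of a given point with probability at most $(3r)^d$. Consider four events.

1. *The $T$ sampled indices are distinct.* This fails with probability at most $0.05$.
2. *The data points are more than $1/4$ apart.* This fails with probability at most $D^2(3/4)^d\le0.05$.
3. *Fewer than $s$ data points are within $\rho$ of an output.* For fixed coins there are at most $2^{pdT}$ output sequences. So this fails with probability at most $2^{pdT}(DT(3\rho)^d)^s\le2^{pdT}T^{-ds/5}\le0.05$.
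4. *At least half of the outputs are within $\rho$ of a data point.* The optimizer $U(g)=\min\{1,\min_i\|g-z_i\|\}\mathbf 1$ does not move in full precision. By the assumed guarantee and Markov's inequality, this event fails with probability at most $2\varepsilon/\rho\le0.1$.

All four hold with probability at least $3/4$. On the second event, for any signs $\tau_i$, the optimizer
$$U^\tau(g)=\sum_i\tau_i\big(\tfrac18-\|g-z_i\|\big)_+\mathbf 1$$
is 1-Lipschitz. Its final error is $\eta|\sum_i\tau_i(a_i-b_i)|$, where $a_i=\sum_k(\frac18-\|\tilde g_k-z_i\|)_+$ and $b_i$ is the same sum for the $g_k$.

On all four events $b_i\le1/8$. Summing $a_i-b_i$ over the fewer than $s$ points of event 3 gives at least $T/32-s/8\ge T/64$. Hence $\sum_i(a_i-b_i)^2\ge T^2/(4096s)$. Averaging over uniform signs and over the data sets gives $\varepsilon^2\ge\frac34/(4096s)$. This is false for small $c$. ∎

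## Appendix B: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Replace one sample and call the new run $\theta^*$. Then
$$\|\theta_t-\theta_t^*\|\le\eta W\Big(\frac2N+L\sum_{k<t}\|\theta_k-\theta_k^*\|\Big),$$
so $\|\theta_t-\theta^*_t\|\le2\eta We^{LW}/N$. Apply Efron–Stein to the $NT$ samples in each coordinate and average over the coordinates. ∎

### B.2 Proof of Lemma 2

Consider the $\ell_1$ distance between the tables of the two runs, plus the accumulated $\ell_1$ distance between their outputs. A common shuffle leaves it unchanged. If the labels agree at step $k$, it increases by $|y_k-y_k'|$. Otherwise two table positions and one output are affected, and it increases by at most 6. Thus
$$\sum_k|o_k-o_k'|\le\sum_kZ_k,\qquad Z_k=|y_k-y_k'|+6\cdot\mathbf 1_{\{c_k\ne c_k'\}}\in[0,8].$$
By (2), the conditional means of the $Z_k$ sum to at most $V=4K\sum_k|x_k-x_k'|$. The centered sum has second moment at most $8\,\mathbb EV$. Hence
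$$\Big\|\sum_kZ_k\Big\|_{L^2}\le\|V\|_{L^2}+\sqrt{8\,\mathbb EV}\le2\|V\|_{L^2}+2.\qquad∎$$

### B.3 Proof of Lemma 3

Let $\phi$ be 1-Lipschitz with $\phi(c)=0$, so $|\phi|\le2$. By (2), $\kappa_c$ is $K/2$-Lipschitz, and so $\kappa_c\phi$ is $(K+1)$-Lipschitz. With $\mu=\mathbb E\kappa_c(x)$ and $\mu'=\mathbb E\kappa_c(x')$,
$$\mu\,(\nu\phi-\nu'\phi)=\mathbb E\big[(\kappa_c\phi)(x)-(\kappa_c\phi)(x')\big]+(\mu'-\mu)\,\nu'\phi.$$
The right side is at most $(2K+1)\mathbb E|x-x'|$, and $\mu\ge K^{-3}$. Kantorovich duality completes the proof. ∎

### B.4 Proof of Lemma 4

Fix a coordinate $i$ and suppress it, writing $S=S_{t,i}$. All labels and values below belong to the shadow run. Let $\mathcal F_k$ be generated by all permutations and by all samples and coins up to step $k$. Define the increasing family
$$\mathcal G_k=\sigma\big(\mathcal F_{(k-M)_+},\ (c_j^n)_{j\le k,\,n},\ (o_j^n)_{j<k,\,n}\big).$$
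Let $\nu_{k,c}^n$ be the law of $G_{n,i}(\theta_k',\xi)$, for a fresh sample $\xi$, conditioned on label $c$.

**Step 1: the law of a replayed value.** Let $\pi^n(k)$ be the step at which $o_k^n$ was stored, or 0 for an initial entry. It is determined by the permutations and the labels up to step $k$. Call $(k,n)$ *good* if $\pi^n(k)>(k-M)_+$, and *bad* otherwise.

Given $\mathcal F_{(k-M)_+}$, all $\theta_j'$ with $j\le k$ are fixed. So the triples $(x_j^n,c_j^n,y_j^n)$ with $(k-M)_+<j\le k$ are independent, and they stay independent after conditioning on their labels. The maps $\pi^n$ are then fixed, and earlier outputs reveal only values with indices other than $\pi^n(k)$.

Consequently, given $\mathcal G_k$, the outputs $o_k^n$ are independent over $n$. A bad output is $\mathcal G_k$-measurable. A good output is the fine rounding of a draw from $\nu^n_{\pi^n(k),c_k^n}$.

**Step 2: bad steps and total distortion.** By (1), a stored entry is read in each window of its table with conditional probability at least $K^{-3}$. So it survives $n_0$ such windows with probability at most $T^{-3}$. Each node has at most $T+2KB\le2T$ entries, and a bad step $k>M$ requires one of them to survive that long. Hence, for each $n$,
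$$\Big\|\sum_k\mathbf 1_{\{(k,n)\text{ bad}\}}\Big\|_{L^2}\le M+2.\tag{5}$$

Put
$$\mathcal Q=\frac1N\sum_{n}\sum_{k\le T}\big[(x_k^n-c_k^n)^2+(y_k^n-c_k^n)^2\big].$$
Each value is replayed at most once, under its own label, and initial entries equal their labels. Therefore
$$\frac1N\sum_{n,k}\big[(x_k^n-c_k^n)^2+(o_k^n-c_k^n)^2\big]\le\mathcal Q,\qquad \sum_k(o_k-x_k)^2\le2\mathcal Q.\tag{6}$$
Each step contributes to $\mathcal Q$ a term in $[0,8]$, whose conditional mean is at most $11/K^2$ by (1). By Azuma–Hoeffding and $T\ge64K^4\ln T$,
$$\mathbb E\mathcal Q\le11T/K^2,\qquad \Pr(\mathcal Q>12T/K^2)\le e^{-T/(32K^4)}\le T^{-2}.\tag{7}$$

**Step 3: a replacement identity.** We use a variant of Lindeberg's replacement method. Let $\bar x_k$ be independent variables with the deterministic laws $\bar P_k$ of $\frac1N\sum_nG_{n,i}(\bar\theta_k,\xi^n)$. Define
$$\Psi_k(z_1,\dots,z_k)=\mathbb E\,S(z_1,\dots,z_k,\bar x_{k+1},\dots,\bar x_t),$$
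$$\phi_k(z)=\Psi_k(o_{<k},z),\qquad \chi_k(z)=\Psi_k(o_{<k},z)-\Psi_k(x_{<k},z).$$
The difference $\Psi_k(o_{\le k})-\Psi_k(x_{\le k})$ equals $\phi_k(o_k)-\phi_k(x_k)+\chi_k(x_k)$. The same difference at index $k-1$ equals $\bar P_k\chi_k$, the integral of $\chi_k$ under $\bar P_k$. Telescoping gives
$$S(o)-S(x)=\sum_{k\le t}\big[\phi_k(o_k)-\phi_k(x_k)\big]+\sum_{k\le t}\big[\chi_k(x_k)-\bar P_k\chi_k\big].\tag{8}$$

By Assumption 3, $|\phi_k'|$ and $|\phi_k''|$ are at most $W$. Also, $\chi_k$ is $\lambda_k$-Lipschitz with $\lambda_k=\sum_{j<k}h_{jk}|o_j-x_j|$. Since $\|h\|_{\rm op}\le W$, (6) gives $\sum_k\lambda_k^2\le2W^2\mathcal Q$.

**Step 4: the first sum in (8).** Put
$$a_k=\mathbb E[\phi_k(o_k)\mid\mathcal G_k],\qquad b_k=\mathbb E\big[\phi_k(x_k)\mid\mathcal F_{k-1},(c_k^n)_n\big].$$
The function $\phi_k$ is measurable for both conditionings. The terms $\phi_k(o_k)-a_k$ are martingale differences for $(\mathcal G_{k+1})$. The terms $\phi_k(x_k)-b_k$ are martingale differences for $(\mathcal F_k)$.

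In each case the nodes are conditionally independent, and each node's conditional variance is at most its mean squared distance from its label. By (6) and (7), each martingale has second moment at most
$$W^2\,\mathbb E\mathcal Q/N\le CT/(NK^2).$$

Now compare $a_k$ with $b_k$. In $b_k$, node $n$ has law $\nu^n_{k,c_k^n}$. In $a_k$, it has the law found in Step 1. Removing the fine rounding changes $a_k$ by at most $C/J^2$, because the rounding is unbiased and $|\phi_k''|\le W$. For $j\ge2$ put
$$D_{j,i}^n=\mathbb E_\xi\big|G_{n,i}(\theta_j',\xi)-G_{n,i}(\theta_{j-1}',\xi)\big|.$$
For a good pair, Lemma 3 bounds the distance between the two laws by $3K^4\sum_{j=\pi^n(k)+1}^kD_{j,i}^n$. Each $j$ occurs in this sum for at most $M$ values of $k$. Thus
$$\sum_k|a_k-b_k|\le\frac{CT}{J^2}+\frac WN\sum_n\Big(3K^4M\sum_jD_{j,i}^n+2\sum_k\mathbf 1_{\{(k,n)\text{ bad}\}}\Big).$$
Assumptions 1 and 2 give $\frac1d\sum_i(D_{j,i}^n)^2\le(LW\eta)^2$. With (5), the root mean square of the right side, over $i$ and the randomness, is at most $C(T/J^2+K^4M)$.

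**Step 5: the second sum in (8).** The function $\chi_k$ is $\mathcal F_{k-1}$-measurable, and $\operatorname{Var}(x_k\mid\mathcal F_{k-1})\le1/N$. So the martingale
$$\sum_k\big(\chi_k(x_k)-\mathbb E[\chi_k(x_k)\mid\mathcal F_{k-1}]\big)$$
has second moment at most $\mathbb E\sum_k\lambda_k^2/N\le CT/(NK^2)$.

Coupling through a common sample bounds the remaining part by $\sum_k\lambda_k\Delta_{k,i}$, where
$$\Delta_{k,i}=\frac1N\sum_n\mathbb E_\xi\big|G_{n,i}(\theta_k',\xi)-G_{n,i}(\bar\theta_k,\xi)\big|.$$
If $\mathcal Q\le12T/K^2$, Cauchy–Schwarz bounds its square by $CTK^{-2}\sum_k\Delta_{k,i}^2$. The sum is always at most $4WT$, so by (7) the other event adds only $O(1)$ to its second moment. Finally, $\frac1d\sum_i\Delta_{k,i}^2\le L^2\|\theta_k'-\bar\theta_k\|^2$.

Adding the bounds of Steps 4 and 5 proves the lemma. ∎

### B.5 Proof of Lemma 5

Put $w_j=\sum_a|w_j^a|$, with $w_j=0$ for $j<0$. The chain rule gives
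$$\partial_jU_k=\sum_a\partial_a\mathcal R(s_k)\,w^a_{k-j}\,\psi_a'(z_j).$$
So $|\partial_jU_k|\le Cw_{k-j}$, which gives Assumption 2. It also gives Assumption 4 for any $H$ with $2^{1/H}\varrho<1$. Differentiating again gives Assumption 3 with
$$h_{jl}=C\sum_k\big(w_{k-j}w_{k-l}+\mathbf 1_{\{j=l\}}w_{k-j}\big).$$
For Adam, $\sum_jw_j\le2$ and $s_k\in[-1,1]\times[0,1]$, so the constants in Assumptions 2 and 3 depend only on $\delta$.

**(a)** Each $s_k$ is Lipschitz in $\|z\|_\infty$. Hence entry $(j,l)$ of the Hessian changes by at most $Ch_{jl}\|z-z'\|_\infty$. The row sums of $h$ are bounded, which proves (a).

**(b)** The norm $\sum_\alpha|b_\alpha|r^{|\alpha|}$ on power series is submultiplicative. By compactness and Cauchy's estimates, the Taylor coefficients of order $n$ of $\psi_a$ and $\mathcal R$ are at most $C_0^{n+1}$, uniformly in the base point. So $s_k^a(z+u)-s_k^a(z)$ has norm at most $Cr$ for small $r$. Choose $r_0$ with $Cr_0\le1/(2C_0)$ and substitute into the Taylor series of $\mathcal R$.

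**(c)** For a two-sided sequence $z\in[-1,1]^{\mathbb Z}$, define $s_k$ by the infinite sums and put
$$\Phi(z)=\sum_{k\ge0}\sum_a\partial_a\mathcal R(s_k)\,w_k^a\,\psi_a'(z_0).$$
Since the weights decay exponentially, $\Phi$ and each $\partial_l\Phi$ are continuous in the product topology.

Extend a finite stream arbitrarily, and let $z^{(j)}$ be its shift that moves position $j$ to 0. Cutting off the past changes $s_k$ by $O(\varrho^k)$. Cutting off the future removes only the terms after step $t$. Hence, for $1\le j,\ j+l\le t$,
$$|\partial_jS_t(z)-\Phi(z^{(j)})|+|\partial_{j+l}\partial_jS_t(z)-\partial_l\Phi(z^{(j)})|\le C(\varrho^j+\varrho^{t-j}).\tag{9}$$

If every $\partial_l\Phi$ vanishes identically, continuity makes $\Phi$ a constant $\lambda$. Then (9) gives $\sum_j|\partial_jS_t-\lambda|\le C$, and the optimizer is SGD-like.

Otherwise, by continuity, there are $l$, $c>0$ and a finite pattern with entries in $(-1,1)$ such that $|\partial_l\Phi|\ge c$ whenever $z$ shows this pattern around position 0. Let $\mathcal A$ be the set of its entries. The random stream shows the pattern around each interior position with a fixed positive probability. By (9), for large $T$, the squared Frobenius norm of $\nabla^2S_T(z)$ has mean at least $2c_1T$ for some $c_1>0$.

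The operator norm is at most $W$, so the squared Frobenius norm is at most $W^2T$. It is therefore at least $c_1T$ with probability at least $c_1/W^2$. In that case at least $c_1T/(2W^2)$ singular values are at least $\sqrt{c_1/2}$. ∎

### B.6 Proof of Lemma 6

Fix a direction $u\in\mathbb R^T$ and put $q_i=1-\beta_i$. Define
$$P_k=\beta_1\sum_{j\le k}q_1^{k-j}u_j,\qquad R_k=\beta_2\sum_{j\le k}q_2^{k-j}u_j,\qquad E_k=\beta_2\sum_{j\le k}q_2^{k-j}u_j^2.$$
At the constant stream $a\mathbf 1$, the second derivative of $U_k$ in direction $u$ is
$$-(v_k+\delta)^{-3/2}\Big[2aP_kR_k+m_kE_k-\frac{3a^2m_kR_k^2}{v_k+\delta}\Big].$$
We have $|P|,|R|\le|u|$, $\sum_kE_k\le|u|^2$, $v_k\le a^2$ and $\beta_1a\le m_k\le a$. Therefore
$$-\frac{\delta^{3/2}}a\,u^\top\nabla^2S_T(a\mathbf 1)\,u\ge2\sum_kP_kR_k+\beta_1\sum_kE_k-\frac{Ca^2}\delta|u|^2.$$
The middle term is at least $\beta_1\beta_2|u|^2$.

The first term is nonnegative. To see this, define $y$ by $y_k-(q_1+q_2)y_{k-1}+q_1q_2y_{k-2}=u_k$, with $y_0=y_{-1}=0$. Then $P_k=\beta_1(y_k-q_2y_{k-1})$ and $R_k=\beta_2(y_k-q_1y_{k-1})$. Using $2y_ky_{k-1}\le y_k^2+y_{k-1}^2$ and $\sum_{k\le T}y_k^2\ge\sum_{k\le T}y_{k-1}^2$, we get
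$$\sum_{k\le T}P_kR_k\ge\beta_1\beta_2(1-q_1)(1-q_2)\sum_{k\le T}y_{k-1}^2\ge0.$$
For small enough $a$, the lemma follows with $\gamma=a\beta_1\beta_2/(2\delta^{3/2})$. ∎
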